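\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\eop{\hfill$\Box$}
\def\proof{{\em Proof: }}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dither computing with many operands: asymptotic error constants for multiplication and general gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dither computing, introduced by Wu, multiplies or averages two numbers encoded in $N$ pulses with zero bias and mean squared error (MSE) $\Theta(1/N^2)$. Deeper circuits need format conversions between levels. We consider $d$ separately encoded operands entering a combinational circuit with no conversions, and study how the constant in front of $1/N^2$ depends on the circuit. All results are for fixed $d$ and $N\to\infty$, with the MSE averaged over uniform operands. For multiplication by an AND gate we construct exactly unbiased encoders with independent dithers whose constant is at most $64$, however large $d$ is. For the XOR and XNOR gates of bipolar multiplication, the best constant lies between $4^{d-1}/12$ and $64\cdot4^{d-1}$. For a general nonconstant gate it lies between $\kappa/12$ and $d^2\kappa/4$, where $\kappa$ is the sum of the squared coefficients of the maximal monomials of the gate's polynomial. The lower bounds also hold for biased encoders that share their randomness.
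\end{abstract}

\section{Introduction}

In stochastic computing \cite{gaines,survey} a number is carried by the frequency of ones in a sequence of $N$ pulses, and arithmetic is done by small logic gates. Independent random pulses give unbiased results with an MSE of order $1/N$. Deterministic sequences \cite{jenson} can be more accurate, but they are biased on general real inputs. Wu's dither computing \cite{wu} has both zero bias and an MSE of the optimal order $1/N^2$ for representing one number and for multiplying or averaging two.

That result concerns one operation. Its output must be converted before it enters the next gate, and the conversion gives up the memoryless logic that makes stochastic computing attractive. This paper asks how accurate a circuit with $d$ inputs can be when each operand is encoded once and nothing is converted.

We answer this for fixed $d$ and $N\to\infty$, up to an absolute factor for multiplication and up to a factor $3d^2$ for every nonconstant gate. An AND gate can multiply any fixed number of operands, without bias, with an expected MSE within an absolute factor of that of representing a single number. In the bipolar format, where the multiplier is an XNOR gate, the corresponding factor is $\Theta(4^d)$. The constructions need $N$ to be very large in terms of $d$. They establish what accuracy is possible and are not proposed as hardware designs.

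\section{Representation of many operands via sequences}

A {\em gate} is a nonconstant function $f:\{0,1\}^d\to\{0,1\}$. It may be a whole combinational circuit of any depth. On independent random bits with means $x_1,\dots,x_d$, its mean is the multilinear polynomial \cite{parker}
\[
P(x)=\sum_{S\subseteq\{1,\dots,d\}}c_Sx^S,\qquad x^S=\prod_{j\in S}x_j,
\]
whose coefficients are integers. Let $\mathcal M$ consist of the sets that are maximal under inclusion among those with $c_S\ne0$, and put
\[
\kappa(f)=\sum_{T\in\mathcal M}c_T^2\ \ge 1.
\]

A {\em scheme} consists of $d$ encoders. Encoder $j$ sees only $\omega_j=(x_j,\xi_j)$, where $x_j\in[0,1]$ is its operand and $\xi_j$ is its random {\em dither}. The dithers are independent of the operands. The encoder outputs bits $X^j_1,\dots,X^j_N$ that are measurable functions of $\omega_j$. The number of ones leaving the gate is
\[
Z=\sum_{i=1}^Nf(X^1_i,\dots,X^d_i)=\sum_Sc_SZ_S,
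\]
where $Z_S=\sum_i\prod_{j\in S}X^j_i$. Following \cite{wu}, we define the MSE and the expected MSE (EMSE) by
\[
L_x=E\big(Z/N-P(x)\big)^2,\qquad L=\int_{[0,1]^d}L_x\,dx .
\]
Means and variances are always taken over the dithers, with $x$ fixed. The scheme is {\em unbiased} if $E(Z)=NP(x)$ for every $x\in[0,1]^d$. Asymptotic notation refers to $N\to\infty$. It may depend on $d$, but is uniform in the operands and dithers.

For $d=1$, Ref.~\cite{wu} shows that $L\ge1/(12N^2)$. For a general gate, every maximal monomial forces its own rounding error.

\begin{theorem}\label{thm:lower}
For every gate and every scheme, including biased schemes and schemes with dependent dithers,
\[
N^2L\ge\kappa(f)/12-o(1).
\]
The $o(1)$ term does not depend on the scheme.
\end{theorem}

\proof
By conditioning on the dithers we may assume that the encoders are deterministic. Let $\mathcal E_j$ denote integration over $x_j$. The operators $\Pi_T=\prod_{j\in T}(1-\mathcal E_j)\prod_{j\notin T}\mathcal E_j$ are mutually orthogonal projections in $L^2([0,1]^d)$; this is Hoeffding's decomposition \cite{hoeffding}.

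Let $T\in\mathcal M$. Any other $S$ with $c_S\ne0$ omits some $j\in T$, so $\Pi_T(Z_S-Nx^S)=0$. Therefore
\[
\Pi_T(Z-NP)=c_T(Z_T-Nx^T-u),
\]
where $u=\sum_{j\in T}u_j$ and $u_j$ depends only on the $x_i$ with $i\in T\setminus\{j\}$. Since $Z_T$ is an integer, $(Z_T-Nx^T-u)^2$ is at least the squared distance from $\theta=Nx^T+u$ to $\mathbb Z$, which equals
\begin{equation}\label{eq:fourier}
\frac1{12}+\sum_{k\ge1}\frac{(-1)^k\cos(2\pi k\theta)}{\pi^2k^2}.
\end{equation}
Apply the Cauchy--Schwarz inequality once for each $j\in T$, as in \cite{bns}. The step for $j$ duplicates the variable $x_j$ and removes the factors containing $u_j$. The result is
\[
\Big|\int e^{2\pi ik\theta}dx\Big|^{2^{|T|}}\le\iint e^{2\pi ikN\prod_{j\in T}(x_j-x'_j)}\,dx\,dx' .
\]
For uniform $x,x'$ the product in the exponent has a density. By the Riemann--Lebesgue lemma the right side tends to $0$, uniformly in $k\ge1$. So the integral of (\ref{eq:fourier}) is $1/12+o(1)$, uniformly in $u$. Bessel's inequality over $T\in\mathcal M$ completes the proof.
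\eop

\subsection{Stochastic computing and its deterministic variants}

Independent Bernoulli pulses are unbiased for every gate, with $L_x=P(x)(1-P(x))/N$. The method of \cite{jenson} is exact, but at length $N$ it gives each of $d$ operands a resolution of only about $N^{-1/d}$.

Encoders that compare the operands with Halton or Sobol' points \cite{halton,sobol} do much better. However, for any encoders of the form $X_i^j=\one[t_i^j<x_j]$, the EMSE of the AND gate is the squared $L^2$ discrepancy of the points $t_i\in[0,1]^d$. By Roth's theorem \cite{roth} this is at least $\gamma_d(\log N)^{d-1}/N^2$ for some $\gamma_d>0$. Thus $N^2L$ is unbounded for these encoders when $d\ge2$.

\subsection{Schemes for two operands}

Ref.~\cite{wu} attains order $1/N^2$ for a product by grouping the ones of the first operand and spreading those of the second. Vahapoglu and Altun \cite{vahapoglu} obtain the nearest representable product by regenerating both input sequences before each multiplication. Kiran and Riedel \cite{kiran} multiply the leading halves of the digits and then flip pulses, using logic that reads both operands, to keep the error within two pulses. Chaining any of these methods requires sequential logic between levels. We are not aware of earlier work on how the best constant depends on the gate in the model above.

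\subsection{Dither computing with many operands}

The following is our main result.

\begin{theorem}\label{thm:main}
For each $d$ and all $N\ge N_0(d)$ there are unbiased schemes with independent dithers and the following properties.
\begin{enumerate}
\item[(a)] If $f$ is the AND or the XOR of $d$ inputs, possibly with inverted inputs or output, there is a scheme with
\[
N^2L\le64\,\kappa(f).
\]
Here $\kappa=1$ for AND and $\kappa=4^{d-1}$ for XOR.
\item[(b)] For every gate there is a scheme with
\[
N^2L\le\frac14\sum_{T\in\mathcal M}(|T|^2-|T|+1)\,c_T^2+o(1).
\]
In particular, $N^2L\le d^2\kappa(f)/4+o(1)$.
\item[(c)] A single scheme is unbiased for all gates with $d$ inputs and has $N^2L\le64\sum_{S\ne\emptyset}c_S^2$ for each of them.
\end{enumerate}
The same bounds hold for $N^2L_x$ uniformly on $[\eta,1-\eta]^d$, for some $\eta=\eta(N,d)$ that tends to $0$ as $N\to\infty$.
\end{theorem}

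We keep Wu's principle of fixing almost everything deterministically and randomizing only a remainder. Section~\ref{sec:enc} builds an unbiased encoding whose counts are off by $N^{o(1)}$ pulses, and shows how to add corrections that no single encoder can compute. Sections~\ref{sec:mult} and~\ref{sec:gen} design the corrections.

We write $\sr(r)=\lfloor r+U\rfloor$ for stochastic rounding. Each use has a fresh variable $U$, uniform on $[0,1)$, which is part of the dither of one encoder. Given $r$, the mean of $\sr(r)$ is $r$ and its variance is at most $1/4$. We write $\tr r$ for $r$ rounded toward zero, so that $\tr r=0$ when $|r|<1$. A quantity is {\em small} if its absolute value is at most $N^{o(1)}$. From now on $N$ is large and the dithers are independent.

\section{The encoding}\label{sec:enc}

\subsection{An unbiased base scheme}

Put $\epsilon=1/(80d^2)$ and
\begin{gather*}
W=\lceil N^{1-\epsilon}\rceil,\qquad M=\lfloor N^{\epsilon/(2d)}\rfloor,\\
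\eta=1/M,\qquad W_j=2^dWM^{d-j}.
\end{gather*}
Then $M\ge4$ and $MW_1\le N$. Call $x_j$ {\em low} if $x_j<\eta$, {\em high} if $x_j>1-\eta$, and {\em interior} otherwise.

We arrange the $N$ time slots in a fixed tree of cells of depth $d$, and write $n_\mu$ for the size of a cell $\mu$. The root contains all slots and is {\em reserved}. A reserved cell at depth $j-1$ has two reserved children of size $W_j$, labelled $0$ and $1$. The other slots of such a cell, and all slots of an unreserved cell, are divided among unreserved children. These have sizes $1,2,4,\dots$ for as long as possible, followed by one child with the remainder. Every integer from $0$ to their total size is then the total size of some of them. The number of cells is $O(\log^dN)$, which is small.

For each cell $\mu$ at depth $j-1$, encoder $j$ draws $r_\mu=\sr(n_\mu x_j)$ and selects children of total size $r_\mu$. It emits the bit $b_\nu=1$ throughout each selected child $\nu$, and $b_\nu=0$ on the others. Of two reserved children it selects neither if $x_j$ is low, both if $x_j$ is high, and only the one labelled $1$ if $x_j$ is interior.

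This rule can be followed because a reserved cell $\mu$ has $n_\mu\ge MW_j$. For interior $x_j$ we get $W_j\le r_\mu\le n_\mu-W_j$. For low $x_j$ we get $r_\mu\le n_\mu/M+1\le n_\mu/2\le n_\mu-2W_j$. The high case is symmetric.

For a leaf $\lambda$, let $\mathbf b_\lambda\in\{0,1\}^d$ list the bits emitted on it. The counts of the base scheme are
\[
Z_S^0=\sum_\lambda n_\lambda\mathbf b_\lambda^S .
\]
Form this count one encoder at a time. An encoder $j\notin S$ leaves it unchanged. An encoder $j\in S$ replaces $n_\mu$ by $r_\mu$ in every surviving cell. This multiplies the count by $x_j$, up to a small error whose conditional mean is zero. Hence
\begin{equation}\label{eq:base}
E(Z_S^0)=Nx^S,\qquad Z_S^0-Nx^S\text{ is small}.
\end{equation}

\subsection{Adding corrections}

A function of one $\omega_j$ is {\em local}. A {\em rectangle} is a product $\prod_jg_j(\omega_j)$ with all $g_j\in\{0,1\}$. The {\em cost} of an integer-valued function $G(\omega_1,\dots,\omega_d)$ is the least number of terms needed to write it as a sum of rectangles with signs $\pm1$. Cost is subadditive and submultiplicative. A local integer function bounded by $K$ has cost at most $2K$.

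We call $G$ {\em cheap} if it is small and has cost at most $N^{1-2\epsilon+o(1)}$. We write $G\simeq G'$ if $G-G'$ is cheap. Cheapness is preserved under multiplication by a small local integer function, and under sums of a small number of terms with common bounds. The bounds are common in all the sums below.

\begin{lemma}\label{lem:realize}
For every $S\ne\emptyset$, let $R_S$ be an integer function of $(\omega_j)_{j\in S}$ such that $R_S\simeq Z_S^0$ and $E(R_S)=Nx^S$ for all $x$. Then there is a scheme, unbiased for every gate, with $Z_S=R_S$ for all $S\neq\emptyset$ whenever $x\in[\eta,1-\eta]^d$. The other values of $x$ contribute $o(1)$ to $N^2L$.
\end{lemma}

\proof
Write each $G_S=R_S-Z_S^0$ as a sum of signed rectangles. By fixing the $\omega_j$ with $j\notin S$, we may take the terms to have the form $\tau\prod_{j\in S}g_j$ with $\tau=\pm1$. There are at most $W$ terms in all.

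Let $h_j=0,\frac12,1$ when $x_j$ is low, interior or high. The $2^d$ reserved leaves contain $4^dW$ slots and contribute $4^dW\prod_{j\in S'}h_j$ to $Z^0_{S'}$, for every $S'$. We change the output on these slots only. Divide them into $W$ groups of $4^d$ slots, and give each term its own group. Set $g_j=0$ for $j\notin S$. An unused group is treated in the same way with $\tau=0$.

For a given group, define $\chi_j=(-1,1,0,0)$ if $j\in S$ and $\chi_j=(1,0,0,0)$ otherwise. Label its slots by vectors $u\in\{1,2,3,4\}^d$, using $u$ exactly $1+\tau\prod_j\chi_j(u_j)$ times. These multiplicities are nonnegative, and they sum to $4^d$ because $S\neq\emptyset$. (This is a version of the margin-preserving moves on contingency tables \cite{ds}.) On a slot labelled $u$, an encoder with interior $x_j$ emits entry $u_j$ of
\[
e_j=(0,\;g_j,\;1-g_j,\;1).
\]
Otherwise it uses $e_j=(h_j,h_j,h_j,h_j)$. In every case the entries of $e_j$ average to $h_j$. The group therefore contributes to $Z_{S'}$ the amount
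\[
4^d\prod_{j\in S'}h_j+\tau\prod_{j\in S'}(\chi_j\cdot e_j)\prod_{j\notin S'}\big(\chi_j\cdot(1,1,1,1)\big).
\]
The second term vanishes unless $S\subseteq S'$, the operands in $S$ are interior, and those in $S'\setminus S$ are high. In that case it equals $\tau\prod_{j\in S}g_j$. Summing over the groups gives
\[
Z_{S'}=Z_{S'}^0+\sum_SG_S,
\]
where $S$ ranges over the nonempty sets that satisfy these three conditions.

The conditions depend only on $x$, and each $G_S$ is small with mean zero. By (\ref{eq:base}), $Z_{S'}-Nx^{S'}$ is small with mean zero for all $x$. If all operands are interior, only $S=S'$ qualifies, so $Z_{S'}=R_{S'}$. The other $x$ have measure at most $2d/M$ and contribute at most $N^{o(1)}/M=o(1)$ to $N^2L$.
\eop

\section{Multiplication of values}\label{sec:mult}

We will write a product of $d$ numbers as a sum of $253$ terms and a negligible remainder, and round each term stochastically. Each term depends on the operands only through sums of a few of their digits. This makes the necessary correction cheap for every $d$.

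\subsection{Functions of sums}

Let $B=\lceil\ln N\rceil$, $\rho=\lceil\frac2{37}\log_BN\rceil$ and $q=B^\rho$. Then $N^{2/37}\le q\le BN^{2/37}$ and $\rho=o(\log N)$.

\begin{lemma}\label{lem:sum}
Let $m\le6\rho+1$ and $v=\sum_ju_j(\omega_j)$, where $u_j\in\{0,\dots,B-1\}^m$. A small integer function that depends only on $v$ and on one $\omega_i$ is cheap.
\end{lemma}

\proof
By Bertrand's postulate there are primes $dB<p<p'\le4dB$. Fix $s\in\{0,\dots,dB-1\}^m$. With congruences taken modulo $p$,
\begin{multline*}
p^m\one[v=s]\\
=\sum_{a\in\mathbb F_p^m}\big(\one[a\cdot(v-s)\equiv0]-\one[a\cdot(v-s)\equiv1]\big).
\end{multline*}
Indeed, if $v\ne s$ then $v\not\equiv s$, and $a\cdot(v-s)$ takes all residues equally often. Each indicator on the right is determined by the $d$ local residues $a\cdot u_j$, so it has cost at most $p^d$. Thus $p^m\one[v=s]$ has cost at most $2p^{m+d}$. The same holds with $p'$ in place of $p$.

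Choose integers $\alpha,\alpha'$ with $\alpha p^m+\alpha'p'^m=1$ and $|\alpha|,|\alpha'|\le(4dB)^m$. It follows that $\one[v=s]$ has cost at most $4(4dB)^{2m+d}$. The given function is $\sum_s\one[v=s]\,g_s(\omega_i)$ with small integer functions $g_s$. Its cost is therefore at most
\[
N^{o(1)}(4dB)^{3m+d}\le N^{o(1)}q^{18}=N^{36/37+o(1)} ,
\]
and $36/37\le1-2\epsilon$.
\eop

Listing all values of $(u_1,\dots,u_d)$ would cost $B^{md}$. The lemma removes $d$ from the exponent of $N$.

\subsection{Splitting a product}

Let $z_j(\omega_j)$ be local functions with $N^{-2}<|z_j|\le1$, and write $|z_j|=N^{-2s_j}$ with $0\le s_j<1$. Cut the base $B$ digits of $s_j$ into blocks $0,\dots,18$ of $\rho$ digits each, and a block $19$ containing all later digits. Let $s_{j,k}\in[0,q^{-k}]$ be the contribution of block $k$. Define
\[
y_{j,0}=\sgn(z_j)N^{-2s_{j,0}},\qquad y_{j,k}=N^{-2s_{j,k}}\quad(k\ge1).
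\]
Then $z_j=\prod_ky_{j,k}$, and $0\le1-y_{j,k}\le2q^{-k}\ln N$ for $k\ge1$. Factoring an exponential along the digits of its argument is a standard device in multiple-precision arithmetic \cite{brent}.

For a set $A$ of encoders and $J\subseteq\{1,\dots,19\}$, put
\[
Y_{A,k}=\prod_{j\in A}y_{j,k},\qquad\phi_{A,J}=Y_{A,0}\prod_{k\in J}(Y_{A,k}-1).
\]
Write $\phi_J$ when $A=\{1,\dots,d\}$, and let $\sigma(J)=\sum_{k\in J}k$. We have
\begin{gather}
\sum_J\phi_{A,J}=\prod_{j\in A}z_j,\label{eq:split}\\
|\phi_{A,J}|\le\min\big\{1,\;N^{o(1)}q^{-\sigma(J)}\big\}.\label{eq:size}
\end{gather}
For $j\notin A$, the identity $yY-1=(y-1)+(Y-1)+(y-1)(Y-1)$ gives
\begin{equation}\label{eq:merge}
\phi_{A\cup\{j\},K}=\sum_{J\cup J'=K}\phi_{A,J}\,\phi_{\{j\},J'} .
\end{equation}

Call $J$ {\em visible} if $\sigma(J)\le18$. The numbers of partitions of $0,\dots,18$ into distinct parts are $1$, $1$, $1$, $2$, $2$, $3$, $4$, $5$, $6$, $8$, $10$, $12$, $15$, $18$, $22$, $27$, $32$, $38$, $46$, so there are $253$ visible sets. We use two facts.

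First, a visible $J$ has at most five elements and does not contain $19$. Let $u_j$ list the sign bit of $z_j$ and the digits in the blocks $\{0\}\cup J$, and put $v_{A,J}=\sum_{j\in A}u_j$. This vector has length at most $6\rho+1$, so Lemma~\ref{lem:sum} applies to it. It determines $\phi_{A,J'}$ for all $J'\subseteq J$.

Second, let $K$ be invisible and $|w|\le N$. Since $Nq^{-19}\le N^{-1/37}$, (\ref{eq:size}) shows that, whenever $J\cup J'=K$,
\begin{equation}\label{eq:vanish}
\tr{w\phi_{A,K}}=0,\qquad\tr{w\phi_{A,J}\phi_{\{j\},J'}}=0 .
\end{equation}

We now relate this splitting to the base scheme. Let $w$ be a constant with $|w|\le N$, and let $z_j\in[-1,1]$ be local. An {\em expansion} of $wz_1\cdots z_d$ is a tree with a small number of nodes and all leaves at depth $d$, together with the following data. Each node $\nu$ has a constant weight $w_\nu\in[-N,N]$, and the root has weight $w$. Each node $\nu$ at depth $j\ge1$ has a factor $\beta_\nu(\omega_j)\in\{0,\pm1\}$. We require that
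\begin{equation}\label{eq:exp}
\sum_{\nu\text{ child of }\mu}w_\nu\beta_\nu-w_\mu z_j\quad\text{is small},
\end{equation}
uniformly over $j$ and the nodes $\mu$ at depth $j-1$. Put $V(\lambda)=\tr{w_\lambda}$ at the leaves and $V(\mu)=\sum_\nu\beta_\nu V(\nu)$, summed over the children, elsewhere. The {\em value} of the expansion is $V$ at the root.

For example, take the tree of cells with weights $n_\nu$. Use $\beta_\nu=b_\nu$ and $z_j=x_j$ at depths $j\in S$, and $\beta_\nu=z_j=1$ at the other depths. This is an expansion of $Nx^S$ with value $Z^0_S$. Note also that (\ref{eq:exp}) is unaffected if $z_j$ changes by $O(1/N)$.

\begin{lemma}\label{lem:link}
If $N^{-2}<|z_j|\le1$ for all $j$, the value $V$ of any expansion of $wz_1\cdots z_d$ satisfies $V\simeq\sum_J\tr{w\phi_J}$. For arbitrary local $z_j\in[-1,1]$, the values of two expansions of $wz_1\cdots z_d$ differ by a cheap function.
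\end{lemma}

\proof
We show by induction from the leaves that a node $\mu$ at depth $j-1$ satisfies
\begin{equation}\label{eq:ind}
V(\mu)\simeq\sum_J\tr{w_\mu\phi_{\{j,\dots,d\},J}} .
\end{equation}
At a leaf the set of encoders is empty, and both sides equal $\tr{w_\mu}$. Otherwise let $A=\{j+1,\dots,d\}$. The induction hypothesis gives $V(\mu)\simeq\sum_J\sum_\nu\beta_\nu\tr{w_\nu\phi_{A,J}}$. For each $J$ consider
\[
\sum_\nu\beta_\nu\tr{w_\nu\phi_{A,J}}-\sum_{J'}\tr{w_\mu\phi_{A,J}\phi_{\{j\},J'}} .
\]
If $J$ is invisible, this is zero by (\ref{eq:vanish}). If $J$ is visible, it is an integer function of $v_{A,J}$ and $\omega_j$. Removing the brackets changes it by a small amount and, by (\ref{eq:split}), leaves $\phi_{A,J}$ times the expression in (\ref{eq:exp}). So it is small, and hence cheap by Lemma~\ref{lem:sum}.

Next, for each $K$ consider
\[
\sum_{J\cup J'=K}\tr{w_\mu\phi_{A,J}\phi_{\{j\},J'}}-\tr{w_\mu\phi_{A\cup\{j\},K}} .
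\]
If $K$ is invisible, this is zero. If $K$ is visible, it is an integer function of $v_{A,K}$ and $\omega_j$, and it is bounded by (\ref{eq:merge}). So it is cheap as well. Summing over $J$ and $K$ proves (\ref{eq:ind}).

For the second claim, replace $z_j$ by $2N^{-2}$ wherever $|z_j|\le N^{-2}$. Both trees remain expansions, and the first claim applies to each.
\eop

\subsection{Unipolar multiplication}

\begin{lemma}\label{lem:prod}
Let $S\ne\emptyset$ and $|w|\le N$. Let $z_j\in[-1,1]$ be a function of $x_j$ for $j\in S$, and let $z_j=1$ otherwise. There is an integer function $R$ of the operands in $S$ and fresh dithers of their encoders with
\[
E(R)=wz_1\cdots z_d,\qquad\Var(R)\le\tfrac{253}4+o(1),
\]
such that $R\simeq V$ for the value $V$ of any expansion of $wz_1\cdots z_d$.
\end{lemma}

\proof
If $|z_j|\le N^{-2}$, encoder $j$ draws $\hat z_j=\pm2N^{-2}$ with mean $z_j$. Otherwise let $\hat z_j=z_j$. Then $w\prod\hat z_j$ has mean $w\prod z_j$ and variance $o(1)$, and the two products have the same expansions. Define the $\phi_J$ from the $\hat z_j$, and fix $i\in S$.

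For each invisible $J$, substitute
\[
\prod_jy_{j,k}-1=\sum_j(y_{j,k}-1)\prod_{j'<j}y_{j',k}\qquad(k\in J)
\]
into $w\phi_J$ and multiply out. Divide each factor $y_{j,k}-1$ by $2q^{-k}\ln N$, and move these constants and $w$ into the factor belonging to encoder $i$. This gives
\[
\sum_{J\text{ invisible}}w\phi_J=\sum_a\prod_jg_{a,j}(\omega_j),
\]
with $O(1)$ indices $a$, all $|g_{a,j}|\le1$, and $|g_{a,i}|\le N^{-1/37+o(1)}$. For $j\notin S$ the factors are constants $0$ or $1$. Define
\[
R=\sum_{J\text{ visible}}\sr(w\phi_J)+\sum_a\prod_j\sr(g_{a,j}).
\]
Encoder $i$ holds the dithers in the first sum, and encoder $j$ holds that of $\sr(g_{a,j})$.

Given $\hat z$, the summands are independent and $R$ has mean $w\prod\hat z_j$. The $253$ summands of the first sum have variance at most $1/4$ each. Those of the second sum take values in $\{0,\pm1\}$ and are nonzero with probability $o(1)$. This proves the claims about the mean and variance.

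The second sum is bounded and has bounded cost. For visible $J$, the difference $\sr(w\phi_J)-\tr{w\phi_J}$ is cheap by Lemma~\ref{lem:sum}. With (\ref{eq:vanish}) we get $R\simeq\sum_J\tr{w\phi_J}$, and Lemma~\ref{lem:link} gives $R\simeq V$.
\eop

{\em Proof of Theorem~\ref{thm:main}(c), and of (a) for AND:}
For every $S\ne\emptyset$, let $R_S$ be given by Lemma~\ref{lem:prod} for the product $Nx^S$. Then $R_S\simeq Z_S^0$, so Lemma~\ref{lem:realize} applies. The $R_S$ use separate dithers and are independent. For $x\in[\eta,1-\eta]^d$ this gives
\[
N^2L_x=\sum_{S\ne\emptyset}c_S^2\Var(R_S)\le\big(\tfrac{253}4+o(1)\big)\sum_{S\ne\emptyset}c_S^2 .
\]
The other $x$ contribute $o(1)$ to $N^2L$, and $253/4<64$. For AND the last sum is $1$.
\eop

\subsection{Bipolar multiplication}

For other gates, part (c) pays for every monomial. The next lemma lets a maximal monomial cancel the errors of those below it.

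Partition the nonempty sets $S$ with $c_S\neq0$ into families $\mathcal F_T$, $T\in\mathcal M$, so that each $S\in\mathcal F_T$ is contained in $T$. Necessarily $T\in\mathcal F_T$. Put $P_T=\sum_{S\in\mathcal F_T}c_Sx^S$. For $S\in\mathcal F_T$ define
\[
V_S=\sum_\lambda\tr{n_\lambda/c_T}\,\mathbf b_\lambda^S .
\]
This is the value of an expansion of $(N/c_T)x^S$, and $c_TV_S\simeq Z_S^0$.

\begin{lemma}\label{lem:absorb}
For each $T\in\mathcal M$, let $F_T$ be an integer function of the operands in $T$ and fresh dithers of their encoders, with
\[
E(F_T)=NP_T(x)/c_T,\qquad F_T\simeq\sum_{S\in\mathcal F_T}c_SV_S,
\]
and $\Var(F_T)\le C_T$ for all $x$. Then there is an unbiased scheme with $N^2L_x\le\sum_Tc_T^2C_T$ on $[\eta,1-\eta]^d$ and $N^2L\le\sum_Tc_T^2C_T+o(1)$.
\end{lemma}

\proof
For $S\in\mathcal F_T\setminus\{T\}$ let $\tilde V_S=\sum_\lambda\sr(n_\lambda/c_T)\mathbf b^S_\lambda$, with dithers held by an encoder in $S$. Then $\tilde V_S\simeq V_S$ and $E(\tilde V_S)=Nx^S/c_T$. Set
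\[
R_S=c_T\tilde V_S,\qquad R_T=F_T-\sum_{S\in\mathcal F_T\setminus\{T\}}c_S\tilde V_S .
\]
If $c_S=0$, set $R_S=Z_S^0$. All these functions have the means required by Lemma~\ref{lem:realize}. Moreover $R_S\simeq c_TV_S\simeq Z^0_S$ for every $S\in\mathcal F_T$, including $S=T$.

Since $\sum_{S\in\mathcal F_T}c_SR_S=c_TF_T$, the resulting scheme has $Z=c_\emptyset N+\sum_Tc_TF_T$ on $[\eta,1-\eta]^d$. The $F_T$ are independent, so their variances add.
\eop

{\em Proof of the rest of Theorem~\ref{thm:main}(a):}
For XOR we have $P=\frac12-\frac12\prod_j(1-2x_j)$. The only maximal set is $T=\{1,\dots,d\}$, with coefficient $c=(-2)^{d-1}$, and $P_T=P$. Take $R$ from Lemma~\ref{lem:prod} with $w=-N/(2c)$ and $z_j=1-2x_j$, and put
\[
F_T=R+\sr\big(N/(2c)\big).
\]
Then $E(F_T)=NP/c$ and $\Var(F_T)\le254/4+o(1)$.

The tree of cells with weights $-n_\nu/(2c)$ and factors $1-2b_\nu$ is an expansion of $w\prod z_j$. Hence
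\[
R\simeq\sum_\lambda\tr{n_\lambda/(2c)}\big(2f(\mathbf b_\lambda)-1\big).
\]
Now $\sum_\lambda n_\lambda=N$, the number of leaves is small, and each $f(\mathbf b_\lambda)$ has bounded cost. Therefore
\[
F_T\simeq\sum_\lambda\tr{n_\lambda/c}f(\mathbf b_\lambda)=\sum_{S\ne\emptyset}c_SV_S .
\]
Lemma~\ref{lem:absorb} applies, and $254/4<64$.

For an inverted input, encode $1-x_j$ and complement the sequence. An inverted output only changes the sign of the error. Neither operation changes $\kappa$.
\eop

\section{Scaled addition and general gates}\label{sec:gen}

The polynomial of a multiplexer, or of a circuit that mixes sums and products, need not factor. In place of the splitting above we use residue arithmetic \cite{garner}.

{\em Proof of Theorem~\ref{thm:main}(b):}
Fix $T\in\mathcal M$ and put $c=c_T$, $t=|T|$ and $\ell=t^2-t+1$. It suffices to construct $F_T$ as in Lemma~\ref{lem:absorb} with variance at most $\ell/4+o(1)$.

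Let $\delta=2/(2\ell-1)$. Choose distinct primes $p_1,\dots,p_\ell$ with $N^\delta\le p_l=O(N^\delta)$. For large $N$ they do not divide $c$. Put $Q=\prod_lp_l$, so that $N/Q=o(1)$. The integer $D=|c|Q^t$ is the product of the pairwise coprime numbers $D_1=|c|p_1^t$ and $D_l=p_l^t$, $l\ge2$. By the Chinese remainder theorem there are integers $e_l$ with $1/D-\sum_le_l/D_l\in\mathbb Z$. For an integer $H$, define the fractional parts $\psi_l(H)=\fr(e_lH/D_l)$ and the integer
\[
I(H)=H/D-\sum_l\psi_l(H).
\]

Each encoder $j\in T$ draws $a_j=\sr(Qx_j)$. Let $k_S=\sgn(c)NQ^{t-|S|}$ and $H=\sum_{S\in\mathcal F_T}c_Sk_Sa^S$, so that $H/D=NP_T(a/Q)/c$. Define
\[
F_T=I(H)+\sum_{l=1}^\ell\sr(\psi_l(H)),
\]
with the last $\ell$ dithers held by one encoder in $T$. Given $a$, this has mean $H/D$ and variance at most $\ell/4$. By multilinearity $H/D$ has mean $NP_T(x)/c$, and it differs from this mean by $O(N/Q)$. So $F_T$ has the required mean and variance.

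It remains to show that $F_T\simeq\sum_Sc_SV_S$. Consider a small integer function of one $\omega_j$, $j\in T$, and of the residues modulo a single $D_l$ of the other $a_i$. Listing these residues shows that its cost is at most
\[
N^{o(1)}D_l^{\,t-1}=N^{\delta(\ell-1)+o(1)}=N^{1-1/(2\ell-1)+o(1)} .
\]
Since $\ell\le d^2$, every such function is cheap. In particular $F_T\simeq I(H)$.

For integers $\gamma_r$ and $H_r$ we have
\begin{multline}\label{eq:carry}
I\Big(\sum_r\gamma_rH_r\Big)-\sum_r\gamma_rI(H_r)\\
=\sum_l\Big(\sum_r\gamma_r\psi_l(H_r)-\psi_l\Big(\sum_r\gamma_rH_r\Big)\Big).
\end{multline}
The $l$-th summand is an integer of size at most $1+\sum_r|\gamma_r|$. It depends only on the $\gamma_r$ and the $H_r\bmod D_l$. Taking the $c_S$ as coefficients gives $I(H)\simeq\sum_Sc_SI(k_Sa^S)$.

Now write $a_j=\sum_r2^ra_{j,r}$ in binary, with $2^r\le Q$. Apply (\ref{eq:carry}) with $\gamma_r=a_{j,r}$, for one $j\in S$ at a time. Every difference that arises is a sum of functions of the kind just shown to be cheap. Hence
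\[
I(k_Sa^S)\simeq\sum_{(r_j)_{j\in S}}I\big(k_S2^{\sum_jr_j}\big)\prod_{j\in S}a_{j,r_j}.
\]
For a constant $k$ we have $I(k)=\tr{k/D}+O(1)$, and $k_S/D=N/(cQ^{|S|})$. So the right side differs by a cheap function from the value of the following expansion of $(N/c)\prod_{j\in S}(a_j/Q)$. At a depth $j\in S$, the children of $\mu$ have weights $w_\mu2^r/Q$ and factors $a_{j,r}$. At the other depths there is one child, with weight $w_\mu$ and factor $1$.

Since $|a_j/Q-x_j|\le1/N$, the function $V_S$ is the value of another expansion of the same product. Lemma~\ref{lem:link} gives $I(k_Sa^S)\simeq V_S$, as required.
\eop

Table~\ref{tbl} lists the bounds for some common gates. A multiplexer with $k$ select inputs has $2^k$ maximal monomials, each of degree $k+1$ and with coefficient $\pm1$. The upper bound also holds pointwise in the interior, so it covers averaging, where the select operands equal $1/2$.

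\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Gate & $\kappa$ & Lower & Upper\\
\hline\hline
AND, OR & $1$ & $1/12$ & $64$\\
\hline
XOR, XNOR & $4^{d-1}$ & $4^{d-1}/12$ & $64\cdot4^{d-1}$\\
\hline
$2^k$-way multiplexer & $2^k$ & $2^k/12$ & $2^{k-2}(k^2+k+1)$\\
\hline
Majority of 3 & $4$ & $1/3$ & $7$\\
\hline
Any gate & $\kappa$ & $\kappa/12$ & $d^2\kappa/4$\\
\hline
\end{tabular}
\end{center}
\caption{Bounds on the optimal $N^2L$ as $N\to\infty$, with all inputs uniform. The lower bounds hold for all schemes. The upper bounds are met by unbiased schemes with independent dithers.}\label{tbl}
\end{table}

\section{Asymmetry in operands}

As in \cite{wu}, different operands use different formats. Here the formats are assigned once, at the inputs of the circuit, and the internal signals need none. In the scheme of Theorem~\ref{thm:main}(c) the formats do not depend on the circuit either. The same $d$ sequences can drive many gates at once, and for $N\ge N_0(d)$ the product of every nonempty subset of them is unbiased with EMSE at most $64/N^2$.

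\section{Conclusions}

For any fixed combinational circuit, zero bias and an EMSE of order $1/N^2$ are possible with separate encoders and no conversions. As $N\to\infty$, the best constant is $\Theta(1)$ for unipolar multiplication of $d$ operands and $\Theta(4^d)$ for bipolar multiplication, with absolute implied constants. For a general gate, our bounds determine it from the maximal monomials up to a factor $3d^2$.

We do not know how much of this last factor is necessary. We have not optimized the constant $64$, and we do not claim a better constant than existing schemes for two operands. It also remains open whether comparable accuracy is possible for moderate $N$ with encoders small enough to build.

\begin{thebibliography}{99}

\bibitem{gaines}
B.~R. Gaines, ``Stochastic computing,'' in {\em Proc. AFIPS Spring Joint Computer Conference}, pp.~149--156, 1967.

\bibitem{survey}
A.~Alaghi and J.~P. Hayes, ``Survey of stochastic computing,'' {\em ACM Trans. Embedded Computing Syst.}, vol.~12, no.~2s, 2013.

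\bibitem{jenson}
D.~Jenson and M.~Riedel, ``A deterministic approach to stochastic computation,'' in {\em Proc. ICCAD}, 2016.

\bibitem{wu}
C.~W. Wu, ``Dither computing: a hybrid deterministic-stochastic computing framework,'' arXiv:2102.10732, 2021.

\bibitem{parker}
K.~P. Parker and E.~J. McCluskey, ``Probabilistic treatment of general combinational networks,'' {\em IEEE Trans. Computers}, vol.~C-24, pp.~668--670, 1975.

\bibitem{hoeffding}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' {\em Ann. Math. Statist.}, vol.~19, pp.~293--325, 1948.

\bibitem{bns}
L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' {\em J. Comput. Syst. Sci.}, vol.~45, pp.~204--232, 1992.

\bibitem{halton}
A.~Alaghi and J.~P. Hayes, ``Fast and accurate computation using stochastic circuits,'' in {\em Proc. DATE}, 2014.

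\bibitem{sobol}
S.~Liu and J.~Han, ``Energy efficient stochastic computing with Sobol sequences,'' in {\em Proc. DATE}, 2017.

\bibitem{roth}
K.~F. Roth, ``On irregularities of distribution,'' {\em Mathematika}, vol.~1, pp.~73--79, 1954.

\bibitem{vahapoglu}
E.~Vahapoglu and M.~Altun, ``From stochastic to bit stream computing: accurate implementation of arithmetic circuits and applications in neural networks,'' arXiv:1805.06262, 2018.

\bibitem{kiran}
Y.~Kiran and M.~Riedel, ``A scalable approach to performing multiplication and matrix dot-products in unary,'' arXiv:2307.03204, 2023.

\bibitem{ds}
P.~Diaconis and B.~Sturmfels, ``Algebraic algorithms for sampling from conditional distributions,'' {\em Ann. Statist.}, vol.~26, pp.~363--397, 1998.

\bibitem{brent}
R.~P. Brent and P.~Zimmermann, {\em Modern Computer Arithmetic}. Cambridge University Press, 2010.

\bibitem{garner}
H.~L. Garner, ``The residue number system,'' {\em IRE Trans. Electronic Computers}, vol.~EC-8, pp.~140--147, 1959.

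\end{thebibliography}
\end{document}
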